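# A SQUARE-ROOT REDUCED MODEL FOR SCATTER-BASED DISCRIMINANT ANALYSIS OF NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace ratio model, the ratio trace model and most other forms of linear discriminant analysis (LDA) compute $l$ discriminant vectors, in an orthogonally equivariant way, from the centroids and the within-class scatter matrix $S_w$ of $n$ samples in $c$ classes. For several such models, the working dimension is known to be reducible to $n$. We treat all equivariant methods based on these statistics at once, for an arbitrary data matrix whose entries are perturbed by Gaussian noise of variance $\sigma^2$. Our first main result is one explicit random subspace, of dimension $\mathcal O(\sqrt{n(c+l+\log n)})$ at fixed accuracy and bounded $\|S_w\|_2/\sigma^2$, in which the output of every such method can be approximately reproduced in distribution. This order is optimal when $l+\log n=\mathcal O(c)$. Our second main result concerns arbitrary class distributions with bounded second moments, observed with Gaussian noise in dimension $\mathcal O(n)$. With $o(n)$ extra samples, and on average over the noise level, a single procedure asymptotically matches the best such method for the distribution at hand. This holds for the least squares risk, in polynomial time, when $c+l=o(n)$, and for the classification error when $c$ and $l$ are fixed.

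**Key words.** Dimension reduction, linear discriminant analysis, trace ratio, reduced model, smoothed analysis, oracle inequality

**AMS subject classifications.** 65F15, 62H30, 60B20, 15A18

## 1. Introduction.

**1.1. Background.** Let the columns of $A\in\mathbb R^{N\times n}$ be training samples from $c$ classes. Class $j$ has $n_j$ samples and centroid $\mathbf m_j$, and $\mathbf m$ denotes the mean of all samples. LDA uses the scatter matrices

$$S_w=\frac1n\sum_{j=1}^c\sum_{\mathbf a\in\text{class }j}(\mathbf a-\mathbf m_j)(\mathbf a-\mathbf m_j)^T,\qquad S_b=\frac1n\sum_{j=1}^cn_j(\mathbf m_j-\mathbf m)(\mathbf m_j-\mathbf m)^T$$

to select a transformation $G$ in $St(l,N)=\{G\in\mathbb R^{N\times l}:G^TG=I_l\}$. The proposed rules include the Foley-Sammon transform [9] and the maximization of the regularized ratio trace or trace ratio,

$$\operatorname{tr}\big((G^T(S_w+\mu I)G)^{-1}G^TS_bG\big),\qquad \frac{\operatorname{tr}(G^TS_bG)}{\operatorname{tr}(G^TS_wG)+\mu l}.\tag{1.1}$$

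Two questions arise for each new rule.

The first is how far the working dimension can be reduced. Zhang, Liao and Ng [24, Theorem 4.2] proved that the regularized trace ratio problem can be solved within $\operatorname{span}(A)$ when $\operatorname{rank}(A)=n$ and $l\le c-1$. Reductions to dimension $n$ are also known for the ratio trace [12, 18] and, as representer theorems, for broad classes of regularized problems [1]. Subspace and sketching methods [7, 19] lower the cost further, one criterion at a time.

The second is which rule performs best on new samples. The two criteria in (1.1) are compared in [6, 23, 24]. For $N$ proportional to $n$ and two Gaussian classes with random means, Dobriban and Wager [5] found the limiting error of regularized LDA, and Lolas [13] optimized it over shrinkage functions of the eigenvalues of $S_w$. These results concern a prescribed family of rules under a prescribed distribution.

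**1.2. Main contributions.** We address both questions for all *scatter methods*, that is, all measurable, orthogonally equivariant rules that use only the class sizes, the centroids and $S_w$. No continuity is required. As in smoothed analysis [20], the matrix $A$ is arbitrary and the method receives $A+\sigma Z$, where $Z$ has independent standard Gaussian entries.

Our first main result (Theorem 4.1) gives a random subspace $\mathcal L$, whose law does not depend on the method, with

$$\dim\mathcal L\le 2b+\frac{25\sqrt{b\,n\,\|S_w\|_2}}{\varepsilon\sigma},\qquad b=2c+l+4+\lceil2\ln(n/\delta)\rceil.\tag{1.2}$$

The output of any scatter method can be coupled with a transformation having its columns in $\mathcal L$, so that the two differ by at most $\varepsilon$ in the spectral norm with probability at least $1-\delta$. Hence little is lost in any Lipschitz measure of performance, including one that depends on an unknown test distribution. Theorem 5.1 shows that, at fixed accuracy, the order of (1.2) is optimal when $l+\log n=\mathcal O(c)$.

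A space of dimension $o(n)$ can be searched with $o(n)$ validation samples. This leads to our second main result (Theorems 6.2 and 6.3), by which one procedure competes with all scatter methods. The class distributions need only have bounded second moments and be observed with Gaussian noise. At each noise level, the competitor is evaluated at a slightly higher level. On average over the noise level, this handicap disappears.

Both results follow from Theorem 3.2, which says that the output is almost invariant in law under rotations within narrow spectral bands of $S_w$ that fix the centroids. Local rotational invariance of eigenvectors is a working hypothesis in physics [8]. The rigorous results [2, 3, 14] describe finitely many eigenvector projections, on a finer scale than ours, under regularity conditions on the spectrum. Theorem 3.2 controls all vectors simultaneously and applies to any spectrum. Its proof combines a Haar prior, a classical device for equivariant procedures (see [22] for eigenspaces), with transport along the heat flow [16, 17]. Transport maps close to the identity in operator norm also occur in free probability [11].

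**1.3. Paper organization.** Section 2 contains the definitions. Section 3 characterizes the output of a scatter method, and Section 4 derives the reduced model. The lower bound is proved in Section 5 and the risk bounds in Section 6. Section 7 discusses implementation, and Section 8 concludes.

## 2. Preliminaries.

Let $[Y_1,Y_2]\in\mathbb R^{n\times n}$ be orthogonal, where the columns of $Y_1$ are the normalized class indicator vectors. Put

$$M=AY_1=[\sqrt{n_1}\,\mathbf m_1,\dots,\sqrt{n_c}\,\mathbf m_c],\qquad X=AY_2\in\mathbb R^{N\times(n-c)}.$$

Then $S_w=XX^T/n$. We identify $A$ with the pair $(M,X)$. Adding $\sigma Z$ to $A$ adds independent $\mathcal N(0,\sigma^2)$ variables to all entries of $M$ and $X$.

**DEFINITION 2.1.** *A scatter method is a measurable, possibly randomized rule $\Phi(M,S_w)\in St(l,N)$, which may depend on the class sizes, such that $\Phi(QM,QS_wQ^T)$ has the same law as $Q\Phi(M,S_w)$ for every orthogonal $Q$. Its output on a data matrix $A$ is written $\Phi(A)$.*

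Every criterion that depends only on $G^TM$ and $G^TS_wG$ gives a scatter method. To break ties equivariantly, rotate the data by a Haar distributed orthogonal matrix, apply any measurable solver, and rotate back. The same construction covers the Foley-Sammon transform and iterations that are stopped early.

**DEFINITION 2.2.** *A random subspace $\mathcal L\subseteq\mathbb R^N$ is an $(\varepsilon,\delta)$-reduced model for $(A,\sigma)$ if, for every scatter method $\Phi$, there is a joint distribution of $\mathcal L$, of $G\sim\Phi(A+\sigma Z)$, and of some $\hat G\in St(l,N)$ such that*

$$\operatorname{span}(\hat G)\subseteq\mathcal L,\qquad \mathbb P(\|G-\hat G\|_2>\varepsilon)\le\delta .$$

A coupling is needed because a method may return a purely random direction. The substance of the definition is that the law of $\mathcal L$ is fixed before the method is chosen.

We write $\langle F,F'\rangle=\operatorname{tr}(F^TF')$ and $[F,F']=FF'-F'F$. For a standard Gaussian $p\times p'$ matrix $Z$, we use Gaussian integration by parts, the Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|_F^2$, and the bound [4, Theorem II.13]

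$$\mathbb P\big(\|Z\|_2>\sqrt p+\sqrt{p'}+u\big)\le e^{-u^2/2},\qquad u\ge0.\tag{2.1}$$

## 3. Characterization of the output of a scatter method.

For a smooth function $g$ on $SO(q)$, let $\operatorname{grad}g(R)$ be the skew-symmetric matrix satisfying $\langle\operatorname{grad}g(R),\Omega\rangle=\frac{d}{ds}g(Re^{s\Omega})|_{s=0}$ for all skew-symmetric $\Omega$.

**LEMMA 3.1.** *Let $q\ge3$. Let $R\in SO(q)$ have a smooth positive density $f$ with respect to Haar measure, with $\|\operatorname{grad}\ln f\|_2\le\Lambda$ everywhere. Then there is a map $T$ such that $T(R)$ is Haar distributed and*

$$\|T(R)-R\|_2\le\frac{4\Lambda}{q-2}.$$

*Proof.* Let $\Omega_a$ run over the orthonormal basis $(\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T)/\sqrt2$, $i<j$, and let $\partial_a$ be the derivative along $Re^{s\Omega_a}$. The Laplacian $\Delta=\sum_a\partial_a^2$ commutes with each $\partial_a$. For skew-symmetric $F$, the identities $\sum_a\Omega_a^2=-\frac{q-1}2I$ and $\sum_a\Omega_aF\Omega_a=-\frac12F$ give

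$$\sum_a[\Omega_a,[\Omega_a,F]]=-(q-2)F .$$

The commutator of $\partial_a$ and $\partial_{a'}$ is the derivative along $[\Omega_a,\Omega_{a'}]$. Thus $F=\operatorname{grad}g=\sum_a(\partial_ag)\Omega_a$ satisfies

$$\sum_a[\Omega_a,\partial_aF]=\frac12\sum_{a,a'}\langle F,[\Omega_a,\Omega_{a'}]\rangle[\Omega_a,\Omega_{a'}]=\frac{q-2}2F .$$

With $\nabla_aF=\partial_aF+\frac12[\Omega_a,F]$ and $\kappa=(q-2)/4$, these two formulas yield the Bochner identity

$$\sum_a\nabla_a^2F=\Delta F+\kappa F.\tag{3.1}$$

Let $f_t=e^{t\Delta}f$ and $F_t=\operatorname{grad}f_t$, so that $\partial_tF_t=\Delta F_t$. Fix unit vectors $\mathbf x,\mathbf y$, and define on $SO(q)\times SO(q)$

$$u_t(R,O)=e^{\kappa t}\,\mathbf x^TOF_t(R)O^T\mathbf y-\Lambda f_t(R).$$

Let $\mathcal D_a$ be the derivative along $(Re^{s\Omega_a},Oe^{s\Omega_a/2})$. Then $\mathcal D_a(OFO^T)=O(\nabla_aF)O^T$, and (3.1) gives $\partial_tu_t=\sum_a\mathcal D_a^2u_t$. Since $u_0\le0$, the weak maximum principle gives $u_t\le0$. Therefore

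$$\|\operatorname{grad}\ln f_t\|_2\le\Lambda e^{-\kappa t}.\tag{3.2}$$

Now solve $\dot R(t)=-R(t)\operatorname{grad}\ln f_t(R(t))$ with $R(0)=R$. The densities $f_t$ satisfy the continuity equation of this flow, so $R(t)$ has density $f_t$. By (3.2), $R(t)$ converges to a limit $T(R)$ within distance $\Lambda/\kappa$ of $R$. Since $f_t\to1$, the limit is Haar distributed. $\square$

If $f$ depends smoothly on a parameter, this construction is jointly measurable in $R$ and the parameter.

Let $X=\sum_\nu s_\nu\mathbf u_\nu\mathbf v_\nu^T$ be a reduced SVD, with $s_1\ge s_2\ge\dots>0$. Fix $\varepsilon\in(0,1]$. A set $J$ of $p$ indices is called a *band* if

$$p\ge2c+4\qquad\text{and}\qquad\max_{\nu\in J}s_\nu-\min_{\nu\in J}s_\nu\le\frac{\varepsilon\sigma\sqrt p}{25}.\tag{3.3}$$

Take any disjoint bands $J_1,\dots,J_k$, of sizes $p_1,\dots,p_k$. They need not cover all indices. Let $U_i$ and $V_i$ contain the left and right singular vectors indexed by $J_i$, and put

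$$E_0=\operatorname{null}(S_w)\cap\operatorname{span}(M)^\perp,\qquad E_i=\operatorname{span}(U_i)\cap\operatorname{span}(M)^\perp\quad(1\le i\le k).$$

These spaces are mutually orthogonal. The group $\mathcal G=SO(E_0)\times\dots\times SO(E_k)$ acts on $\mathbb R^N$, fixing every vector orthogonal to all of them.

**THEOREM 3.2.** *For every $A$, $\sigma>0$, $1\le l\le N$ and scatter method $\Phi$, there exist $G$ and $G'$, each distributed as $\Phi(A+\sigma Z)$, and a Haar distributed $R\in\mathcal G$ independent of $G'$, such that*

$$\mathbb P\big(\|G-RG'\|_2>\varepsilon\big)\le\sum_{i=1}^ke^{-p_i/2}.$$

*Proof.* For $R\in\mathcal G$, put $R^{(i)}=U_i^TRU_i$. Let $R^\sharp$ be the orthogonal matrix that satisfies $R^\sharp V_i=V_iR^{(i)}$ for $1\le i\le k$ and fixes all vectors orthogonal to the $V_i$. The formula

$$R\circ(M',X')=(RM',\,RX'(R^\sharp)^T)$$

defines an isometric action of $\mathcal G$ on data matrices. It transforms the centroids by $R$ and the within-class scatter matrix by conjugation with $R$. Hence $\Phi(R\circ A')$ has the law of $R\Phi(A')$ for every $A'$.

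Write $U_i^TXV_i=a_iI+D_i$, where $a_i$ is the midpoint of the singular values in $J_i$. Then $\|D_i\|_2\le\varepsilon\sigma\sqrt{p_i}/50$, and

$$R\circ A=\Big(M,\ X+\sum_{i=1}^kU_i\big(R^{(i)}D_iR^{(i)T}-D_i\big)V_i^T\Big).\tag{3.4}$$

Let $R_0$ be Haar distributed on $\mathcal G$ and independent of $Z=(Z_1,Z_2)$, and set

$$W=(W_1,W_2)=R_0\circ A+\sigma Z .$$

Given $W$, the density of $R_0$ is proportional to $\exp(\sigma^{-2}\langle W,R\circ A\rangle)$. By (3.4), it is proportional to

$$\prod_{i=1}^k\exp\big(\sigma^{-2}\langle K_i,R^{(i)}D_iR^{(i)T}\rangle\big),\qquad K_i=U_i^TW_2V_i-a_iI.\tag{3.5}$$

We were free to subtract $a_iI$ because $\operatorname{tr}(R^{(i)}D_iR^{(i)T})$ is constant. Thus the factors of $R_0$ are conditionally independent, and the factor in $SO(E_0)$ is still Haar distributed.

The gradient of the $i$th exponent in (3.5) is obtained from $\sigma^{-2}[R^{(i)T}K_iR^{(i)},D_i]$ by compressing to $U_i^TE_i$ and taking the skew-symmetric part. Its spectral norm is therefore at most

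$$\Lambda_i=2\sigma^{-2}\|K_i\|_2\|D_i\|_2 .$$

Also $\dim E_i-2\ge p_i-c-2\ge p_i/2$. Apply Lemma 3.1 to each factor with $i\ge1$, conditionally on $W$. This produces $R_1\in\mathcal G$, Haar distributed and independent of $W$, with

$$\|R_1-R_0\|_2\le\max_i\frac{8\Lambda_i}{p_i}.\tag{3.6}$$

Now

$$K_i=R_0^{(i)}D_iR_0^{(i)T}+\sigma U_i^TZ_2V_i .$$

Since $U_i$ and $V_i$ are deterministic, $U_i^TZ_2V_i$ is a standard Gaussian $p_i\times p_i$ matrix. By (2.1), its norm is at most $3\sqrt{p_i}$ except with probability $e^{-p_i/2}$. When this bound holds, $\Lambda_i\le2\cdot3.02\,\varepsilon p_i/50\le\varepsilon p_i/8$. So (3.6) is at most $\varepsilon$ with the required probability.

Finally, given $W$, draw $G_W\sim\Phi(W)$ and draw $R_2$ from the density (3.5), independently of each other and of $R_0$. Put

$$G=R_0^TG_W,\qquad G'=R_2^TG_W,\qquad R=R_1^TR_2 .$$

The matrix $R_0^T\circ W$ has the law of $A+\sigma Z$, so $G\sim\Phi(A+\sigma Z)$. The same holds for $G'$. Since $R_1$ is independent of $(W,G_W,R_2)$, the rotation $R$ is Haar distributed and independent of $G'$. Lastly, $\|G-RG'\|_2=\|(R_0-R_1)^TG_W\|_2\le\|R_0-R_1\|_2$. $\square$

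Thus, up to an error $\varepsilon$, a method can decide how much of its output lies in each $E_i$, but the orientation of that part within $E_i$ is uniformly random.

## 4. A reduced model for all scatter methods.

Let $F_i$ be a uniformly random subspace of $E_i$ of dimension $\min\{l,\dim E_i\}$, chosen independently for $0\le i\le k$, and define

$$\mathcal L=(E_0\oplus\dots\oplus E_k)^\perp\oplus F_0\oplus\dots\oplus F_k.\tag{4.1}$$

This space contains the singular vectors outside the bands, the projections of the centroids onto each band and onto $\operatorname{null}(S_w)$, and a few random directions. It refines the idea of combining centroids with principal components [21]. Algorithm 1 specifies the bands.

---

**Algorithm 1** The reduced model

Given $A$, $l$, $\sigma>0$ and $\varepsilon,\delta\in(0,1]$:

1. Compute a reduced SVD of $X$.
2. Set $b=2c+l+4+\lceil2\ln(n/\delta)\rceil$ and $w=\varepsilon\sigma\sqrt b/25$.
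3. For each interval $((j-1)w,jw]$ that contains at least $b$ singular values, take their indices as a band.
4. Return the subspace (4.1).

---

**THEOREM 4.1.** *For every $A$, Algorithm 1 returns an $(\varepsilon,\delta)$-reduced model for $(A,\sigma)$, and*

$$\dim\mathcal L\le2b+\min\left\{25\Big(\frac{b\,n\,\|S_w\|_2}{\varepsilon^2\sigma^2}\Big)^{1/2},\ 18\Big(\frac{b\,n\operatorname{tr}S_w}{\varepsilon^2\sigma^2}\Big)^{1/3}\right\}.\tag{4.2}$$

*Proof.* The sets chosen in Step 3 satisfy (3.3), and $\sum_ie^{-p_i/2}\le ne^{-b/2}\le\delta$. Take $G,G',R$ from Theorem 3.2 and put $\hat G=RG'$. As a measurable function of $G'$, choose a subspace $F_i'\subseteq E_i$ of dimension $\min\{l,\dim E_i\}$ that contains the projection of $\operatorname{span}(G')$ onto $E_i$. Since $R$ is independent of $G'$, the spaces $F_i=RF_i'$ are independent and uniformly distributed. With this choice, (4.1) contains $\operatorname{span}(\hat G)$, as Definition 2.2 requires.

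The space $\operatorname{null}(S_w)$ contributes at most $c+l\le b$ to $\dim\mathcal L$. An interval containing $p$ singular values contributes at most $\min\{p,b\}$, whether or not it gives a band. Set $s_\nu=0$ for $\nu>\operatorname{rank}(X)$. For any $r\ge0$, at most $s_{r+1}/w+1$ intervals meet $(0,s_{r+1}]$, and the others contain at most $r$ singular values in total. Hence

$$\dim\mathcal L\le2b+r+\frac{25\sqrt b\,s_{r+1}}{\varepsilon\sigma}.$$

Taking $r=0$ gives the first bound. For the second, put $u=25\sqrt b\,\|X\|_F/(\varepsilon\sigma)$ and $r=\lfloor u^{2/3}\rfloor$. Since $s_{r+1}\le\|X\|_F/\sqrt{r+1}$, we obtain $\dim\mathcal L\le2b+2u^{2/3}$. $\square$

**COROLLARY 4.2.** *Let $\psi:St(l,N)\to[0,1]$ be $L_\psi$-Lipschitz in the spectral norm, and let $\mathcal L$ be returned by Algorithm 1. Then*

$$\mathbb E\min_{\operatorname{span}(G)\subseteq\mathcal L}\psi(G)\le\inf_\Phi\mathbb E\,\psi\big(\Phi(A+\sigma Z)\big)+L_\psi\varepsilon+\delta .$$

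*Proof.* For each $\Phi$, use the coupling of Definition 2.2 and bound the minimum by $\psi(\hat G)$. $\square$

Regular spectra allow wider bands. Suppose that $p$ singular values are equally spaced in an interval of length $\tau\sigma\sqrt p$, with $\tau\ge1$. For large $p$, they split into $\mathcal O(\tau^2/\varepsilon^2)$ bands. They then contribute only $\mathcal O((c+l)\tau^2/\varepsilon^2)$ dimensions to (4.1), independently of $p$.

## 5. Sharpness of the reduced dimension.

**THEOREM 5.1.** *There are absolute constants $K,\theta,\varepsilon_0>0$ with the following property. Let $c\ge2$, $\sigma>0$ and*

$$K\sqrt{N+n}\le\rho\le\min\{N,n-c\}/\sqrt c .$$

*For any positive class sizes, there is an $A$ with $n\|S_w\|_2\le\rho^2\sigma^2$ such that, for every $l$, every $(\varepsilon_0,\varepsilon_0)$-reduced model for $(A,\sigma)$ satisfies $\mathbb E\dim\mathcal L\ge\theta\rho\sqrt c$.*

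*Proof.* We find many orthonormal directions, each correlated with the output of some scatter method. Scale so that $\sigma=1$, and take $K$ sufficiently large throughout. Put

$$c'=c-1,\qquad\eta=\sqrt{Kc'},\qquad k=\lfloor\rho/\eta\rfloor,\qquad r=kc' .$$

Then $\rho/\eta\ge\sqrt K$ and $r\le\min\{N,n-c\}$. Label the first $r$ coordinates by pairs $\alpha=(i,j)$, with $1\le i\le k$ and $1\le j\le c'$. Let $X$ be the rectangular diagonal matrix with $X_{\alpha\alpha}=i\eta$ and all other entries zero. Set $\mathbf h_j=\sum_i\mathbf e_{(i,j)}$, and take the centroids $\mathbf m_j=\sqrt N\,\mathbf h_j$ for $j\le c'$ and $\mathbf m_c=0$.

For $z=x+\mathrm i\eta$, define

$$\Gamma=\begin{bmatrix}-zI&X+Z_2\\(X+Z_2)^T&-zI\end{bmatrix}^{-1},$$

with diagonal blocks $\Gamma_1$ and $\Gamma_2$. The block $\Gamma_1=z(n\tilde S_w-z^2I)^{-1}$ is a function of the perturbed scatter matrix $\tilde S_w$. Changing the signs of corresponding rows and columns shows that $\mathbb E\Gamma_1$ is diagonal. We also have $\|\Gamma\|_2\le1/\eta$, and $\|\Gamma\mathbf v\|^2=\operatorname{Im}(\mathbf v^T\Gamma\mathbf v)/\eta$ for real $\mathbf v$.

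*Step 1: choice of $x$.* At most $r$ singular values of $X+Z_2$ exceed $\|Z_2\|_2$. By (2.1), $\|Z_2\|_2\le\rho/6$ except with probability $e^{-\rho^2/288}$. Integrating the contribution of each eigenvalue gives

$$\int_{\rho/3}^{\rho/2}\mathbb E\operatorname{Im}\operatorname{tr}\Gamma\,dx\le2\pi r+\frac{6\eta(N+n)}\rho+\pi(N+n)e^{-\rho^2/288}\le\frac{8\rho c'}\eta .$$

Hence there is a set $\mathcal J\subseteq[\rho/3,\rho/2]$ of measure at least $\rho/12$ on which

$$\eta\,\mathbb E\|\Gamma\|_F^2=\mathbb E\operatorname{Im}\operatorname{tr}\Gamma\le100c'/\eta.\tag{5.1}$$

*Step 2: a large diagonal entry.* Fix $x\in\mathcal J$, and put $\omega_1=z+\mathbb E\operatorname{tr}\Gamma_2$ and $\omega_2=z+\mathbb E\operatorname{tr}\Gamma_1$. By (5.1) and $|\operatorname{tr}\Gamma_a|\le\sqrt{N+n}\,\|\Gamma\|_F$,

$$\rho/4\le\operatorname{Re}\omega_a\le2\rho/3,\qquad\eta\le\operatorname{Im}\omega_a\le2\eta\qquad(a=1,2).\tag{5.2}$$

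Let $\Gamma^{\rm off}$ be the off-diagonal block part of $\Gamma$, and let $\xi_a=\operatorname{tr}\Gamma_a-\mathbb E\operatorname{tr}\Gamma_a$. Gaussian integration by parts in $\mathbb E(\Gamma^{-1}\Gamma)=I$ gives

$$\begin{bmatrix}-\omega_1I&X\\X^T&-\omega_2I\end{bmatrix}\mathbb E\Gamma=I+\Xi,\qquad\Xi=\mathbb E\big[(\Gamma^{\rm off}+\operatorname{diag}(\xi_2I,\xi_1I))\Gamma\big].\tag{5.3}$$

The Poincaré inequality and (5.1) yield $\mathbb E|\xi_a|^2\le2\eta^{-2}\mathbb E\|\Gamma\|_F^2\le200c'/\eta^4$. Therefore

$$\|\Xi\|_2\le\eta^{-2}+2\sqrt{200c'}\,\eta^{-3}\le1/20 .$$

Choose $i=i(x)\in\{1,\dots,k\}$ so that $s=i\eta$ is within $\eta/2$ of $(\operatorname{Re}\omega_1\operatorname{Re}\omega_2)^{1/2}$. By (5.2), $|s^2-\omega_1\omega_2|\le5\rho\eta$. Let $\alpha=(i,j)$, and let $\alpha'$ be the corresponding coordinate of the second block. Combining the entries $(\alpha,\alpha)$ and $(\alpha',\alpha)$ of (5.3) gives

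$$(s^2-\omega_1\omega_2)\,\mathbb E\Gamma_{\alpha\alpha}=\omega_2(1+\Xi_{\alpha\alpha})+s\,\Xi_{\alpha'\alpha}.$$

The right side has modulus at least $\rho/6$. Thus, for every $j$,

$$|\mathbb E\Gamma_{\alpha\alpha}|\ge1/(30\eta).\tag{5.4}$$

*Step 3: the methods.* Since $\mathbb E\Gamma_1$ is diagonal, (5.1) gives $\sum_j\mathbb E\|\Gamma_1\mathbf h_j\|^2\le100c'/\eta^2$. At least half of the indices $j$ therefore satisfy $\mathbb E\|\Gamma_1\mathbf h_j\|^2\le200/\eta^2$. Call such a pair $(x,j)$ *good*, and call $\alpha=(i(x),j)$ its *target*.

For a good pair, choose a constant $\zeta$ with $|\zeta|=1$ and $\zeta\,\mathbb E\Gamma_{\alpha\alpha}>0$. Using the perturbed centroids, set

$$\mathbf y=\operatorname{Re}(\zeta\Gamma_1)(\tilde{\mathbf m}_j-\tilde{\mathbf m}_c)/\sqrt N .$$

The centroid noise is centered and independent of $\Gamma_1$, so $\mathbb Ey_\alpha\ge1/(30\eta)$ and $\mathbb E\|\mathbf y\|^2\le202/\eta^2$. Let $\mathbf g=\mathbf y/\|\mathbf y\|$, or a uniformly random unit vector if $\mathbf y=0$. Completing $\mathbf g$ at random to $l$ orthonormal columns defines a scatter method. By the Cauchy-Schwarz inequality,

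$$\mathbb Eg_\alpha^2\ge(\mathbb Ey_\alpha)^2/\mathbb E\|\mathbf y\|^2\ge5\cdot10^{-6}.\tag{5.5}$$

*Step 4: counting the targets.* For each $\alpha$,

$$\int_{\mathbb R}|\mathbb E\Gamma_{\alpha\alpha}|^2dx\le\frac1\eta\int_{\mathbb R}\mathbb E\operatorname{Im}\Gamma_{\alpha\alpha}\,dx=\frac\pi\eta .$$

So (5.4) holds on a set of $x$ of measure at most $900\pi\eta$. The good pairs have total measure at least $\rho c'/24$. Hence there are at least $\rho c'/(21600\pi\eta)$ distinct targets, which is at least a constant multiple of $\rho\sqrt c$.

Take $\varepsilon_0=10^{-6}$, and let $P_{\mathcal L}$ be the orthogonal projection onto an $(\varepsilon_0,\varepsilon_0)$-reduced model. For each target, Definition 2.2 and (5.5) give

$$\mathbb E\|P_{\mathcal L}\mathbf e_\alpha\|^2\ge\mathbb Eg_\alpha^2-3\varepsilon_0\ge2\cdot10^{-6}.$$

Summing over the targets bounds $\mathbb E\operatorname{tr}P_{\mathcal L}=\mathbb E\dim\mathcal L$ from below. $\square$

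When $l+\log n=\mathcal O(c)$ and $\varepsilon=\delta=\varepsilon_0$, both bounds in (4.2) are $\mathcal O(\rho\sqrt c)$ on these examples, so both have the optimal order. For instance, take $N=2n$, $\rho=K\sqrt{3n}$ and $c\le n/(12K^2)$. This is an undersampled problem with bounded $\|S_w\|_2/\sigma^2$ that requires dimension of order $\sqrt{cn}$.

At the largest admissible $\rho$, the lower bound has order $\min\{N,n-c\}$. Thus the dependence on the perturbation cannot be removed from Theorem 4.1.

## 6. Risk analysis.

Let $(\mathbf x,y)$ have any distribution $\mathcal P$ on $\mathbb R^N\times\{1,\dots,c\}$ such that

$$\|\mathbb E\,\mathbf x\mathbf x^T\|_2\le L^2.\tag{6.1}$$

Let $\mathcal P_t$ be the law of $(\mathbf x_t,y)$, where $\mathbf x_t=\mathbf x+\sqrt t\,\mathbf z$ and $\mathbf z$ is an independent standard Gaussian vector. We study $t\in[1,2]$. This only fixes the unit of length, since $L$ may be arbitrarily large.

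The training matrix $A$ consists of $n$ independent samples from $\mathcal P_t$, and empty classes are omitted. For a risk function $r_t:St(l,N)\to[0,1]$, define

$$r^*(t)=\inf_\Phi\mathbb E\,r_t(\Phi(A)).\tag{6.2}$$

The infimum is over all scatter methods, including those designed with knowledge of $\mathcal P$ and $t$. In this section, $\mathcal L$ is computed from the observed matrix $A$ by Algorithm 1, with $\sigma=\sqrt\varepsilon$ and $\delta=\varepsilon$.

**LEMMA 6.1.** *Suppose that, for $t\ge1$, $r_t(G)$ is nondecreasing in $t$ and $L_r$-Lipschitz in $G$. Then $r^*$ is nondecreasing, and*

$$\int_1^2\big(r^*(t+\varepsilon)-r^*(t)\big)\,dt\le\varepsilon.\tag{6.3}$$

*Moreover, for each $t\in[1,2]$,*

$$\mathbb E\min_{\operatorname{span}(G)\subseteq\mathcal L}r_t(G)\le r^*(t+\varepsilon)+(L_r+1)\varepsilon,\tag{6.4}$$

$$\mathbb E\dim\mathcal L\le\bar d:=2b+18\,\varepsilon^{-1}\big(b\,nN(L^2+2)\big)^{1/3}.\tag{6.5}$$

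*Proof.* A scatter method can simulate additional training noise. It chooses any $X'$ of the same size as $X$ with $X'X'^T=nS_w$, and adds Gaussian noise to $M$ and $X'$. Since $X'=XO$ for an orthogonal $O$, the resulting centroids and scatter matrix have the correct law. Together with the monotonicity of $r_t$, this shows that $r^*$ is nondecreasing. The integral in (6.3) equals $\int_2^{2+\varepsilon}r^*-\int_1^{1+\varepsilon}r^*$, which is at most $\varepsilon$.

Next, $A+\sqrt\varepsilon Z$ is a sample from $\mathcal P_{t+\varepsilon}$. For each $\Phi$, apply Corollary 4.2 conditionally on $A$ and its labels, with $\psi=r_t\le r_{t+\varepsilon}$. Taking expectations and then the infimum over $\Phi$ gives (6.4). Finally, (6.5) follows from (4.2), Jensen's inequality and $\mathbb E\operatorname{tr}S_w\le N(L^2+2)$. $\square$

**6.1. The least squares risk.** Let $\mathbf e_y\in\mathbb R^c$ encode the label, and take

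$$r_t(G)=\min_{B,\,\mathbf a}\mathbb E\|\mathbf e_y-B^TG^T\mathbf x_t-\mathbf a\|^2.\tag{6.6}$$

For equiprobable classes, minimizing (6.6) is equivalent to maximizing the population ratio trace of between-class to total scatter.

---

**Algorithm 2** Discriminant analysis in the reduced model

Given $A$, a parameter $\varepsilon\in(0,1]$ and $n_v$ further labeled samples:

1. Compute $\mathcal L$ by Algorithm 1 with $\sigma=\sqrt\varepsilon$ and $\delta=\varepsilon$.
2. On the further samples, compute the minimum norm least squares fit of $\mathbf e_y$ by an affine function of $P_{\mathcal L}\mathbf x_t$.
3. Predict by projecting the fitted value onto the probability simplex.

---

**THEOREM 6.2.** *Assume (6.1), and let $r^*$ be defined by (6.2) and (6.6). Let $\operatorname{Risk}(t)$ be the expected squared prediction error of Algorithm 2 when all samples are drawn independently from $\mathcal P_t$. Then, for every $t\in[1,2]$,*

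$$\operatorname{Risk}(t)\le r^*(t+\varepsilon)+(2L+1)\varepsilon+\frac{4(\bar d+1)}{n_v},$$

*and*

$$\int_1^2\big(\operatorname{Risk}(t)-r^*(t)\big)_+dt\le(2L+2)\varepsilon+\frac{4(\bar d+1)}{n_v}.\tag{6.7}$$

*If $N=\mathcal O(n)$, $L=\mathcal O(1)$ and $c+l=o(n)$, then $\varepsilon$ and $n_v=o(n)$ can be chosen so that (6.7) tends to zero uniformly in $\mathcal P$.*

*Proof.* Since $G^T\mathbf z$ is standard Gaussian,

$$r_t(G)=\min_{B,\,\mathbf a}\Big\{\mathbb E\|\mathbf e_y-B^TG^T\mathbf x-\mathbf a\|^2+t\|B\|_F^2\Big\}\le1 .$$

This is nondecreasing in $t$, and a minimizer has $\|B\|_F\le1$ when $t\ge1$. Using the same $B$ and $\mathbf a$ for another transformation $G'$, the triangle inequality gives $\sqrt{r_t(G')}\le\sqrt{r_t(G)}+L\|G-G'\|_2$. Hence Lemma 6.1 applies with $L_r=2L$.

Condition on $\mathcal L$, and let $d=\dim\mathcal L$. We use the leave-one-out argument of [10, 15]. Adjoin the test sample to the $n_v$ samples. In the least squares fit to all $n_v+1$ samples, let $\boldsymbol\rho_i$ be the residuals and $h_i\in[0,1]$ the diagonal entries of the hat matrix, so that $\sum_ih_i\le d+1$. Let $\ell_i\le2$ be the loss on sample $i$ when Steps 2 and 3 use the other samples.

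If $h_i<1$, the leave-one-out residual before projection is $\boldsymbol\rho_i/(1-h_i)$. Projection onto the simplex cannot increase its norm. Thus $\|\boldsymbol\rho_i\|^2\ge(1-h_i)^2\ell_i$, which also holds when $h_i=1$. It follows that

$$\ell_i\le\|\boldsymbol\rho_i\|^2+4h_i .$$

The expected average of $\|\boldsymbol\rho_i\|^2$ is at most the risk of any fixed affine predictor on $\mathcal L$. By exchangeability, the conditional risk of Algorithm 2 is therefore at most

$$\min_{\operatorname{span}(G)\subseteq\mathcal L}r_t(G)+\frac{4(d+1)}{n_v+1}.$$

Both inequalities now follow from Lemma 6.1.

For the last assertion, put $\gamma=(c+l+\ln n)/n$, so that $\gamma\to0$. Take $\varepsilon=\gamma^{1/9}$ and $n_v=\lceil\varepsilon n\rceil$. Then $\bar d=\mathcal O(\gamma^{2/9}n)$, and (6.7) is $\mathcal O(\gamma^{1/9})$. $\square$

**6.2. The classification error.** Now let $r_t(G)$ be the Bayes error for predicting $y$ from $G^T\mathbf x_t$. Then $r^*(t)$ is a lower bound on the error of every scatter method followed by any classifier. In particular, it applies to the combination of the trace ratio model and nearest neighbors used in [24], for every fixed $\mu$.

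**THEOREM 6.3.** *Fix $c,l,L$ and $\gamma>0$. Assume (6.1) and $N\le\gamma n$, and put $\varepsilon=n^{-1/(2l+20)}$. There is a classifier that uses $n+\lceil n^{5/6}\rceil$ independent samples from $\mathcal P_t$ and no knowledge of $\mathcal P$ or $t$, whose expected error satisfies*

$$\operatorname{Err}(t)\le r^*(t+\varepsilon)+C\varepsilon\quad(1\le t\le2),\qquad\int_1^2\big(\operatorname{Err}(t)-r^*(t)\big)_+dt\le C\varepsilon .$$

*Here $C$ depends only on $c,l,L$ and $\gamma$.*

*Proof.* Adding noise cannot decrease the Bayes error. Given $(\mathbf x,y)$, the vector $G^T\mathbf x_t$ has law $\mathcal N(G^T\mathbf x,tI_l)$. For $t\ge1$, the total variation distance between two such laws is at most $\|(G-G')^T\mathbf x\|$. Hence Lemma 6.1 applies with $L_r=L\sqrt l$.

Compute $\mathcal L$ from $n$ samples, and let $d=\dim\mathcal L$. The matrices in $St(l,N)$ with columns in $\mathcal L$ have an $\varepsilon$-net in the spectral norm of size at most $(3/\varepsilon)^{dl}$. Divide $\mathbb R^l$ into cubes of side $\varepsilon$. Let $\mathcal F$ consist of all classifiers $\chi(G^T\cdot)$ in which $G$ belongs to the net, $\chi$ is constant on each cube, and $\chi=1$ on the cubes that miss the ball of radius $\varepsilon^{-1/2}$ about the origin. Then

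$$\ln|\mathcal F|\le dl\ln(3/\varepsilon)+C\varepsilon^{-3l/2}.$$

Return a member of $\mathcal F$ with the fewest errors on the remaining $n_v=\lceil n^{5/6}\rceil$ samples.

Fix $G$ in the net. Let $f_j$ be the density of $G^T\mathbf x_t$ on the event $y=j$, and let $\bar f_j$ be its average on each cube. Convolution with the Gaussian gives $\sum_j\|\partial_if_j\|_{L^1}\le1$ for each coordinate $i$. Averaging one coordinate at a time, we obtain $\sum_j\|f_j-\bar f_j\|_{L^1}\le l\varepsilon$. So the rule $\arg\max_j\bar f_j$ has error at most $r_t(G)+l\varepsilon$. By Markov's inequality,

$$\mathbb P(\|G^T\mathbf x_t\|>\varepsilon^{-1/2})\le l(L^2+2)\varepsilon .$$

It follows that some member of $\mathcal F$ has error at most $\min_{\operatorname{span}(G)\subseteq\mathcal L}r_t(G)+C\varepsilon$.

By Hoeffding's inequality and Jensen's inequality, selection on the $n_v$ samples adds at most $C(\mathbb E\ln(2|\mathcal F|)/n_v)^{1/2}$ to the expected error. Since $b=\mathcal O(\ln n)$, (6.5) gives

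$$\frac{\mathbb E\ln(2|\mathcal F|)}{n_v}\le C\big(n^{-1/6}\varepsilon^{-1}\ln^2n+n^{-5/6}\varepsilon^{-3l/2}\big)\le C\varepsilon^2 .$$

The two assertions follow from (6.4) and (6.3). $\square$

## 7. Practical implementations.

For $N\ge n$, Algorithm 1 requires $\mathcal O(Nn)$ storage when $l\le n$. Its SVD costs $\mathcal O(Nn^2)$ flops, the same order as the QR stage in [24]. Each $F_i$ is generated by projecting $l$ Gaussian vectors onto $E_i$. No basis of $E_0$ is needed, because $E_0=\operatorname{span}(A)^\perp$. With $d=\dim\mathcal L$, Algorithm 2 adds $\mathcal O(Nn_vd+n_vd^2)$ flops.

The exhaustive search in Theorem 6.3 is not a polynomial time procedure. We have not optimized the constants, and (4.2) does not guarantee a saving for samples as small as those tested in [24]. No numerical experiments are reported here.

## 8. Conclusions.

After a Gaussian perturbation of the data, all equivariant discriminant methods based on the centroids and the within-class scatter matrix share one reduced model. At fixed accuracy and relative noise level, its dimension is $\mathcal O(\sqrt{n(c+l+\log n)})$, and this order is optimal when $l+\log n=\mathcal O(c)$. Under the assumptions of Section 6, searching this space with $o(n)$ extra samples is asymptotically as good as knowing the best scatter method in advance, on average over the noise level. It remains open whether that averaging can be removed, and whether the guarantee for the classification error can be attained efficiently.
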